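# Pricing Data for Heterogeneous Buyers: Nearly Tight Logarithmic Bounds on Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers on a data platform train different models, so they want datasets in different proportions. Kulkarni, Shahkar and Mehta proved that complementary datasets have equilibrium prices when all buyers want the same proportions, and conjectured that equilibria with trade exist without this assumption. We determine how much stability survives. Let $\kappa$ be the largest factor by which buyers disagree on the ratio between two datasets. Every complementary market has an $e\ln(4\kappa)$-approximate equilibrium with trade, whatever the budgets and the numbers of buyers and sellers. For Leontief buyers, essentially this factor is achievable in polynomial time. Conversely, some Leontief markets require a factor of $\Omega(\log\kappa/\log\log\kappa)$, and two sellers already rule out every constant factor. The conjecture is therefore false even approximately. For markets that mix Leontief, CES and linear buyers, we also prove a tight trade-off between stability, welfare and revenue without price discrimination.

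## 1. Introduction

A dataset can be sold to any number of buyers at once, so its price cannot be found by matching demand to supply. Kulkarni et al. (2026) and Chaudhury et al. (2026a) instead define equilibrium prices as a pure Nash equilibrium of the game among sellers. For perfectly complementary datasets and positive utility thresholds, Kulkarni et al. show that such prices exist, can treat sellers equally, and are efficiently computable.

Their theorem requires every buyer to want the same mix of data. But suppose that one seller holds benign skin-lesion images and another holds malignant ones. A screening clinic may want twenty benign images per malignant one, while a cancer center wants equal numbers. In experiments on markets of this kind, Kulkarni et al. always reached an equilibrium, and they conjectured that a non-trivial one always exists (their Section 5.3). They also proposed studying CES preferences, which lie between complements and substitutes. Both directions lead to one question:

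> *When buyers have different preferences, how stable can data prices be, and what welfare and revenue can stable prices deliver?*

We (i) determine the achievable stability of complementary markets up to a doubly logarithmic factor, and (ii) find the cost in stability of near-optimal welfare, across the whole range from Leontief to linear preferences.

### 1.1. Model and Contributions

Each of $m$ sellers posts one per-unit price for her dataset. Each of $n$ buyers purchases her best affordable bundle, or leaves if it misses her utility threshold.

**Equilibrium.** Prices form an *$\alpha$-equilibrium* if no seller can multiply her revenue by more than $\alpha$ by changing her price. Prohibitive prices can be stable for trivial reasons, so we require *trade*: some buyer stays.

**Heterogeneity.** The parameter $\kappa\ge1$ measures disagreement about proportions. Homogeneous Leontief buyers have $\kappa=1$, and the example above has $\kappa=20$.

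**Complementary data: every buyer needs every dataset.**

- An $e\ln(4\kappa)$-equilibrium with trade always exists (Theorem 3.4). This covers Leontief, Cobb–Douglas and complementary CES buyers with positive thresholds, in any mixture.
- For Leontief buyers, it can be chosen so that all sellers earn the same revenue. A factor of $(e+\epsilon)\ln(4\kappa)$ is achievable in polynomial time (Theorem 3.6).
- Some Leontief markets require a factor of $\Omega(\log\kappa/\log\log\kappa)$. With two sellers, some require $\Omega(\sqrt{\log\kappa})$ (Theorem 3.7).

**Substitutable and mixed data: every buyer cares about at most $r$ datasets.** Here the logarithms suppress parameters that Theorem 4.2 makes explicit.

- For every $\delta\in(0,1)$, there is an $O(r\log n/\delta)$-equilibrium in which buyers holding a $1-\delta$ fraction of the money get the utility they would get from free data. Sellers collect an $\Omega(\delta/\log n)$ fraction of all the money.
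- Both bounds are optimal up to constants for this welfare guarantee (Theorem 4.3).

**Techniques.** With homogeneous buyers, a single weighted sum of prices determines who stays, and the graph-of-deviations of Kulkarni et al. is built on the resulting linear order. Heterogeneous buyers have no such order. We work instead with the *slack* $S(\mathbf p)$, the money buyers would keep after just meeting their thresholds. We maximize $S(\mathbf p)\prod_jp_j^\gamma$ for a small exponent $\gamma$. At the maximum, every seller earns at least $\gamma S$, while no deviation earns more than $(4\kappa)^\gamma S$.

**Implications.** A platform with heterogeneous buyers cannot rely on best-response dynamics, since there may be no equilibrium with trade to converge to. It can still compute prices whose stability is nearly optimal in the worst case, and this guarantee does not weaken with market size at fixed $\kappa$.

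**Other Related Work.** Pricing of complements goes back to Cournot (1838). Babaioff et al. (2017) prove that non-trivial equilibria exist for two sellers whose demand depends on the sum of their prices. Babaioff et al. (2016) study exact equilibria when each buyer wants the two endpoints of an edge in a graph. That is a special case of our Section 4 with $r=2$.

For linear buyers, Chaudhury et al. (2026a) show that uniform prices may admit no $1.363$-equilibrium. They obtain a factor of 2 using piecewise-linear prices, against uniform deviations. Chaudhury et al. (2026b) relax the equilibrium notion by letting rivals respond to a deviation. Kulkarni et al. (2026) use personalized prices. Our results keep uniform anonymous prices and unilateral deviations.

Multiplying by the product of all strategies is the device behind the ordinal potential for Cournot oligopoly of Monderer & Shapley (1996). Applied directly, it gives a factor of $\kappa$ (Remark 3.5). Approximate potentials, and their use in trading stability for efficiency, come from congestion and network design games (Chen & Roughgarden, 2009; Christodoulou et al., 2011). Geometric price scales and harmonic budgets are standard in single-seller item pricing (Guruswami et al., 2005; Balcan et al., 2008).

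## 2. Notation and Preliminaries

There are $m\ge2$ sellers with prices $\mathbf p\in\mathbb R_{\ge0}^m$. We write $(z,\mathbf p_{-j})$ for $\mathbf p$ with $p_j$ replaced by $z$, and $a^+=\max\{a,0\}$. Buyer $i$ has a budget $b_i>0$, and $B=\sum_ib_i$. Her utility $u_i:[0,1]^m\to\mathbb R$ is continuous and nondecreasing. It depends only on the datasets in a nonempty *support* $E_i$, and she buys nothing outside $E_i$.

A bundle $\mathbf y$ is *acceptable* to $i$ if $u_i(\mathbf y)\ge u_i^{\min}$. We discard buyers who have no acceptable bundle. The *entry cost* of $i$ is
$$C_i(\mathbf p)=\min\{\mathbf p\cdot\mathbf y:\ \mathbf y\text{ is acceptable to }i\}.$$
She is *active* if $C_i(\mathbf p)\le b_i$. An active buyer purchases a utility-maximizing affordable bundle $\mathbf x_i(\mathbf p)$, and an inactive buyer purchases nothing.

**Seller revenue and equilibrium.** Let $R_j(\mathbf p)=p_j\sum_ix_{ij}(\mathbf p)$. Prices $\mathbf p$ form an *$\alpha$-equilibrium* if $R_j(z,\mathbf p_{-j})\le\alpha R_j(\mathbf p)$ for all $j$ and all $z\ge0$. There is *trade* if some buyer is active.

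**Complementary buyers.** A buyer is *normal* if aiming for less utility never requires more of any dataset. Formally, whenever she is active and $u\le u_i(\mathbf x_i(\mathbf p))$, some cheapest bundle of utility at least $u$ is coordinatewise at most $\mathbf x_i(\mathbf p)$.

She is *complementary* if she is normal and, for some $\theta>0$, all her acceptable bundles have $y_j\ge\theta$ for every $j\in E_i$. We fix one $\theta\in(0,1]$ that works for all complementary buyers. The following buyers are complementary for every threshold $u_i^{\min}=\tau_i\in(0,1]$.

- *Leontief:* $u_i(\mathbf x)=\min_{j\in E_i}x_j/w_{ij}$, with positive weights on $E_i$ and $\max_jw_{ij}=1$. As in Kulkarni et al. (2026), she buys no useless data. Thus $\mathbf x_i(\mathbf p)=d_i(\mathbf w_i\cdot\mathbf p)\,\mathbf w_i$, where $d_i(W)=\min\{1,b_i/W\}$ for $W\le b_i/\tau_i$, and $d_i(W)=0$ otherwise.
- *CES with $\rho<0$:* $u_i(\mathbf x)=(\sum_{j\in E_i}a_jx_j^\rho)^{1/\rho}$, with positive weights summing to 1. Acceptable bundles have $y_j\ge\tau_ia_j^{1/|\rho|}$.
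- *Cobb–Douglas:* $u_i(\mathbf x)=\prod_{j\in E_i}x_j^{a_j}$, with $a_j>0$. Acceptable bundles have $y_j\ge\tau_i^{1/a_j}$.

Normality is immediate in the first case. In the other two it follows from a standard exchange argument (Claim B.1).

**Substitutes buyers.** Such a buyer has a utility that is a strictly increasing function of $\sum_{j\in E_i}a_{ij}x_j^{\rho_i}$, with $a_{ij}>0$ and $0<\rho_i\le1$. Linear buyers have $\rho_i=1$. Her threshold may be zero, and her tie-breaking rule is arbitrary.

## 3. Complementary Data

In this section the market is *complementary*: every buyer is complementary with $E_i=[m]$. Let $\mathcal Y$ be the union, over buyers, of their coordinatewise minimal acceptable bundles. The *heterogeneity* of the market is
$$\kappa=\sup_{\mathbf y,\mathbf y'\in\mathcal Y}\ \max_{j,k}\ \frac{y_j/y_k}{y'_j/y'_k}\ \le\ \theta^{-2}.$$
For Leontief buyers $\mathcal Y=\{\tau_i\mathbf w_i\}_{i\in[n]}$, so $\kappa$ depends only on the weights.

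### 3.1. Structural Results

Define the *slack* of the market by
$$S(\mathbf p)=\sum_i\big(b_i-C_i(\mathbf p)\big)^+ .$$
It is continuous, and it vanishes if some price exceeds $\max_ib_i/\theta$. We first show that slack bounds every deviation.

**Claim 3.1.** *For all $\mathbf p$, $j$ and $z\ge0$, we have $R_j(z,\mathbf p_{-j})\le S(0,\mathbf p_{-j})$.*

*Proof.* A buyer $i$ who is active at $(z,\mathbf p_{-j})$ purchases an acceptable bundle $\mathbf x$. Hence $zx_j\le b_i-\sum_{k\ne j}p_kx_k\le b_i-C_i(0,\mathbf p_{-j})$. Sum over these buyers. □

Now fix strictly positive prices $\mathbf p$ with trade. For each active buyer, normality gives a cheapest acceptable bundle $\mathbf y_i\le\mathbf x_i(\mathbf p)$. It lies in $\mathcal Y$ because prices are positive. Put
$$Y_j=p_j\sum_{i\text{ active}}y_{ij}\ \le\ R_j(\mathbf p).$$

**Claim 3.2.** *For all $t\ge0$, we have $S(tp_j,\mathbf p_{-j})\ge S(\mathbf p)-(t-1)Y_j$.*

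*Proof.* For each $i$ active at $\mathbf p$, the bundle $\mathbf y_i$ shows that $C_i(tp_j,\mathbf p_{-j})\le C_i(\mathbf p)+(t-1)p_jy_{ij}$. The other buyers contribute nothing to $S(\mathbf p)$. □

The next claim replaces a price of zero by bounded discounts from two sellers.

**Claim 3.3.** *Suppose $k\ne j$ and $Y_j\le\lambda Y_k$. Obtain $\mathbf q$ from $\mathbf p$ by dividing $p_j$ by $2\lambda\kappa$ and $p_k$ by $2$. Then $S(0,\mathbf p_{-j})\le S(\mathbf q)$.*

*Proof.* Some active buyer has $p_jy_{ij}\le\lambda p_ky_{ik}$. By the definition of $\kappa$, every $\mathbf y\in\mathcal Y$ then has $p_jy_j\le\lambda\kappa p_ky_k$. So $q_jy_j+q_ky_k\le p_ky_k$, which says that $\mathbf q\cdot\mathbf y\le(0,\mathbf p_{-j})\cdot\mathbf y$. Entry costs are attained at minimal acceptable bundles, so $C_i(\mathbf q)\le C_i(0,\mathbf p_{-j})$ for every buyer. □

### 3.2. Equilibrium Existence

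**Theorem 3.4.** *Every complementary market has an $e\ln(4\kappa)$-equilibrium in which every seller earns positive revenue. If all buyers are Leontief, it can be chosen so that all sellers earn the same revenue.*

*Proof.* Let $\gamma=1/\ln(4\kappa)$ and
$$\Phi(\mathbf p)=S(\mathbf p)\prod_{j}p_j^\gamma .$$
This function is continuous, vanishes outside a bounded set, and is positive at small positive prices. It therefore has a maximizer $\mathbf p$, at which all prices and $S(\mathbf p)$ are positive.

By maximality and Claim 3.2,
$$t^\gamma\big(S(\mathbf p)-(t-1)Y_j\big)\le S(\mathbf p)\qquad\text{for all }t>0,$$
with equality at $t=1$. The derivative of the left side vanishes there, so $Y_j=\gamma S(\mathbf p)>0$ for every $j$.

Fix $j$ and any $k\ne j$, and take $\mathbf q$ from Claim 3.3 with $\lambda=1$. The inequality $\Phi(\mathbf q)\le\Phi(\mathbf p)$ gives $S(\mathbf q)\le(4\kappa)^\gamma S(\mathbf p)=eS(\mathbf p)$. Hence, for every $z\ge0$,
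$$R_j(z,\mathbf p_{-j})\le S(0,\mathbf p_{-j})\le S(\mathbf q)\le eS(\mathbf p)=\frac e\gamma Y_j\le e\ln(4\kappa)\,R_j(\mathbf p).$$

For Leontief buyers, replace $S$ by the consumer surplus
$$\tilde S(\mathbf p)=\sum_iG_i(\mathbf w_i\cdot\mathbf p),\qquad G_i(W)=\int_W^\infty d_i(t)\,dt,$$
and replace $Y_j$ by $R_j(\mathbf p)$. Since $d_i$ is nonincreasing, $G_i(W')\ge G_i(W)-(W'-W)d_i(W)$. This gives Claim 3.2 at all prices, and its case $t=0$ gives Claim 3.1. Claim 3.3 holds as before, because purchased bundles are proportional to the $\mathbf w_i$ and each $G_i$ is nonincreasing. The same argument now gives an $e\ln(4\kappa)$-equilibrium with $R_j(\mathbf p)=\gamma\tilde S(\mathbf p)$ for all $j$. □

*Remark 3.5.* For Leontief buyers and small $\kappa$, the potential of Monderer & Shapley (1996) does better. Let $D(\mathbf p)=\sum_i\min_k(w_{ik}/w_{1k})\,d_i(\mathbf w_i\cdot\mathbf p)$. Then $w_{1j}p_jD\le R_j\le\kappa w_{1j}p_jD$. So a maximizer of the upper semicontinuous function $D\prod_jp_j$ is a $\kappa$-equilibrium with trade. At $\kappa=1$ this is the existence theorem of Kulkarni et al. (2026).

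### 3.3. Computation

The proof above compares $\mathbf p$ with only a few other price vectors, so local search suffices.

**Theorem 3.6.** *In a complementary Leontief market with rational data, an $(e+\epsilon)\ln(4\kappa)$-equilibrium with trade can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Assume that $1/\epsilon\ge10$ is an integer. Choose a rational $\gamma<1$ within a factor $1\pm\epsilon$ of $1/\ln(4\kappa)$, with denominator $N=O(\ln(4\kappa)/\epsilon)$. Values of $\Phi$ can be compared exactly through their $N$-th powers. Put $\xi=\gamma\epsilon^2$ and $\lambda=(1+3\epsilon)/(1-2\epsilon)$.

Start with all prices equal to $b_{\min}/(2m)$. While one of the following moves multiplies $\Phi$ by more than $1+\xi$, make it:

1. multiply or divide one price by $1+\epsilon$;
2. for some $j\ne k$, divide $p_j$ by $2\lambda\kappa$ and $p_k$ by $2$.

Initially $\Phi\ge\frac{b_{\min}}2\big(\frac{b_{\min}}{2m}\big)^{m\gamma}$. Always $\Phi\le B(b_{\max}/\theta)^{m\gamma}$, where $\theta=\min_{i,j}\tau_iw_{ij}$. So there are polynomially many moves, and each adds polynomially many bits to the prices.

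At termination, Claim 3.2 with $t=(1+\epsilon)^{\pm1}$ gives
$$S-\epsilon Y_j\le(1+\xi)(1+\epsilon)^{-\gamma}S,\qquad S+\frac{\epsilon}{1+\epsilon}Y_j\le(1+\xi)(1+\epsilon)^\gamma S .$$
Using $(1+\epsilon)^{-\gamma}\le1-\frac{\gamma\epsilon}{1+\epsilon}$ and $(1+\epsilon)^\gamma\le1+\gamma\epsilon$, we obtain
$$(1-2\epsilon)\gamma S\le Y_j\le(1+3\epsilon)\gamma S.$$
Thus Claim 3.3 applies with our $\lambda$. Since the second move is unavailable, every deviation of $j$ earns at most
$$(1+\xi)(4\lambda\kappa)^\gamma S\le(e+O(\epsilon))\ln(4\kappa)\,Y_j .$$
Rescaling $\epsilon$ finishes the proof. □

### 3.4. Non-Existence Below the Logarithmic Factor

**Theorem 3.7.** *Let $L$ be a sufficiently large even integer, and let $2\le m\le\log_2L$. There is a Leontief market with $m$ sellers, strictly positive weights, all $\tau_i=1$, and $\kappa\le2^{10L}$, that has no $\alpha$-equilibrium with trade for*
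$$\alpha=\frac{L^{1-1/m}}{200m}.$$

*Proof Sketch.* Each seller has a low price and a high price. Consider a group of buyers whose willingness to pay seller $k$ is spread over $L$ scales between these two prices. Seller $k$ can collect only $O(1/L)$ of their money, yet her high price drives them all away. Another seller, for whom the same buyers are concentrated at one scale, can collect a constant fraction. The group is thus a switch by which $k$ controls that seller's options.

We wire such switches so that sellers move to their high prices in the order $1,\dots,m$, and then return in the same order. The stakes of consecutive sellers differ by about $L^{1/m}$, which is small enough that nobody is content at an intermediate price. Appendix A gives the full proof. □

Taking $m=2$ gives the bound $\Omega(\sqrt{\log\kappa})$. Taking $m=\lfloor\log_2L\rfloor$ gives $\alpha\ge L/(800\log_2L)$, and hence the following.

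**Corollary 3.8.** *The best factor that can be guaranteed with trade, over all complementary markets of heterogeneity at most $\kappa$, lies between $\Omega(\log\kappa/\log\log\kappa)$ and $e\ln(4\kappa)$.*

The choice $\tau_i=1$ is inessential. Setting every threshold to $\tau$ and multiplying every budget by $\tau$ preserves the active sets, and multiplies each payment by a number in $[\tau,1]$. So the lower bound loses only a factor of $\tau$.

## 4. Substitutable and Mixed Data

Now each buyer is either complementary or a substitutes buyer, with an arbitrary support of size at most $r$. If there are no complementary buyers, we take $\theta=1$.

### 4.1. Structural Results

We need a separate slack for each buyer–seller pair.

**Lemma 4.1.** *For every $i$ and $j\in E_i$, there is an upper semicontinuous function $s_{ij}:\mathbb R^m_{\ge0}\to[0,b_i]$ with $s_{ij}(\mathbf 0)=b_i$ such that, for all $\mathbf p$, all sellers $l$, and all $z,\Delta\ge0$:*

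- *(a) $z\,x_{ij}(z,\mathbf p_{-j})\le s_{ij}(0,\mathbf p_{-j})$;*
- *(b) $s_{ij}(0,\mathbf p_{-l})\ge s_{ij}(\mathbf p)$;*
- *(c) $s_{ij}(p_l+\Delta,\mathbf p_{-l})\ge s_{ij}(\mathbf p)-\Delta x_{il}(\mathbf p)$;*
- *(d) if $s_{ij}(\mathbf p)>0$, then $x_{ij}(\mathbf p)\ge\theta$.*

The proof is in Appendix B.

Also let $s_i^*(\mathbf p)=(b_i-C_i^*(\mathbf p))^+$, where $C_i^*(\mathbf p)$ is the least cost of a bundle of utility $u_i(\mathbf 1)$. If $s_i^*(\mathbf p)>0$, buyer $i$ attains her maximum possible utility. The function $s_i^*$ is continuous and satisfies (b). It satisfies (c) because all buyers are normal (see Claim B.1 for substitutes buyers).

### 4.2. Existence without Price Discrimination

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $T=2\lceil\log_2(12nr/(\delta\theta))\rceil$. There are prices such that*

1. *they form an $(8rT/\delta)$-equilibrium;*
2. *buyers with total budget at least $(1-\delta)B$ attain their maximum possible utility;*
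3. *total seller revenue is at least $\delta B/(8T)$.*

*Proof.* Let $g(s,z)=\sum_{t=0}^{T-1}\min\{s,2^t\theta z\}$. Doubling $z$ makes the sum telescope:
$$g(s,2z)-g(s,z)=\min\{s,2^T\theta z\}-\min\{s,\theta z\}.\tag{1}$$
Define $\sigma_j(\mathbf p)=\sum_{i:\,j\in E_i}s_{ij}(\mathbf p)/|E_i|$ and
$$\Psi(\mathbf p)=\sum_is_i^*(\mathbf p)+\sum_i\frac1{|E_i|}\sum_{j\in E_i}\Big[s_{ij}(\mathbf p)+\frac\delta T\,g\big(s_{ij}(\mathbf p),p_j\big)\Big].$$
The bracket lies between $s_{ij}$ and $(1+\delta)s_{ij}$. It is continuous and nondecreasing in the arguments $s_{ij}$ and $p_j$, and 2-Lipschitz in $s_{ij}$. Property (b) therefore gives
$$\Psi(0,\mathbf p_{-j})-\Psi(\mathbf p)\ge\sigma_j(0,\mathbf p_{-j})-2\sigma_j(\mathbf p).\tag{2}$$
For $z\ge p_j$, property (c) gives
$$\Psi(z,\mathbf p_{-j})-\Psi(\mathbf p)\ge\frac\delta T\sum_{i:\,j\in E_i}\frac{g(s_{ij},z)-g(s_{ij},p_j)}{|E_i|}-3(z-p_j)\sum_ix_{ij},\tag{3}$$
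where $s_{ij}$ and $x_{ij}$ are evaluated at $\mathbf p$.

If $p_j>b_{\max}/\theta$, then $\sigma_j(\mathbf p)=0$ by (d). By (2), resetting $p_j$ to zero then does not lower $\Psi$. So it suffices to maximize over a compact box. Since $\Psi$ is upper semicontinuous, it has a global maximizer $\mathbf p$.

*Stability.* We first show that $s_{ij}\le2^T\theta p_j$ for all $i$ and $j\in E_i$. Otherwise, take a violating $s=s_{ij}$ and let $z=2s/(2^T\theta)>2p_j$. By (1),
$$g(s,z)-g(s,p_j)\ge g(s,z)-g(s,z/2)\ge s/2 .$$
The right side of (3) is then at least $\frac{\delta s}{2Tr}-\frac{6ns}{2^T\theta}$. This is positive, because $2^T/T>2^{T/2}\ge12nr/(\delta\theta)$, contradicting maximality.

Now apply (3) with $z=2p_j$. By (1) and maximality,
$$\frac\delta T\sum_{i:\,j\in E_i}\frac{s_{ij}-\min\{s_{ij},\theta p_j\}}{|E_i|}\le3R_j(\mathbf p).$$
By (d), $\min\{s_{ij},\theta p_j\}\le p_jx_{ij}$. Hence
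$$\sigma_j(\mathbf p)\le(3T/\delta+1)R_j(\mathbf p)\le(4T/\delta)R_j(\mathbf p).\tag{4}$$
By (a), (2) and (4), every deviation of $j$ earns at most
$$r\sigma_j(0,\mathbf p_{-j})\le2r\sigma_j(\mathbf p)\le(8rT/\delta)R_j(\mathbf p).$$

*Welfare and revenue.* We have
$$2B=\Psi(\mathbf 0)\le\Psi(\mathbf p)\le\sum_is_i^*(\mathbf p)+(1+\delta)\sum_j\sigma_j(\mathbf p),$$
and each of the two sums is at most $B$. So $\sum_is_i^*(\mathbf p)\ge(1-\delta)B$, which gives part 2 because $s_i^*\le b_i$. Also $\sum_j\sigma_j(\mathbf p)\ge B/2$, which gives part 3 by (4). □

### 4.3. Tightness

When $r/(\delta\theta)$ is polynomial in $n$, we have $T=O(\log n)$. Theorem 4.2 is then optimal up to constants.

**Theorem 4.3.** *For all $n,r\ge2$ and $0<\delta\le1/4$, there is a market with $\theta=1$ in which the following holds. Every $\alpha$-equilibrium whose active buyers hold at least $(1-\delta)B$ has $\alpha\ge r\ln n/(8\delta)$ and total revenue at most $4\delta B/\ln n$.*

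*Proof.* Take $r$ sellers and Leontief buyers with all weights and thresholds equal to 1. There are $n-1$ small buyers with budgets $1,\frac12,\dots,\frac1{n-1}$, summing to $H\ge\max\{1,\ln n\}$. One large buyer has budget $H/(2\delta)$.

The small buyers hold more than $\delta B$, so one of them is active, and $W=\sum_jp_j\le1$. If $W>0$, at most $1/W$ small buyers are active. Total revenue is thus at most $2\le4\delta B/H$.

Some seller earns at most $2/r$. By selling only to the large buyer, she can earn at least $H/(2\delta)-1\ge H/(4\delta)$. So $\alpha\ge rH/(8\delta)$. □

## 5. Discussion

Heterogeneity destroys exact equilibrium in complementary data markets, but the worst-case loss of stability is only logarithmic in the disagreement among buyers. Demanding near-optimal welfare as well forces a factor proportional to the number of datasets a buyer uses.

Three questions remain. Corollary 3.8 leaves a gap of $\log\log\kappa$. Theorem 4.2 proves existence only, and we do not give a polynomial-time algorithm for it. Finally, we do not know whether its factor $r$ is needed if one asks only for stability with trade.

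## A. Appendix for Section 3

### A.1. The Market of Theorem 3.7

A buyer with *limits* $\mathbf c\in\{1,2,4,\dots\}^m$ has budget $b=\min_jc_j$, weights $w_j=b/c_j$, and threshold 1. She is active exactly when $\sum_jp_j/c_j\le1$. She then pays a fraction $p_j/c_j$ of her budget to seller $j$.

The *mass* of a set of buyers is their total budget. By copying buyers, we can realize any rational masses up to a common factor, and that factor does not affect equilibria.

Every limit lies in one of four *regions*:

- the *low point* $1$;
- the *lower ladder*, with rungs $2^{2L-d}$ for $d=1,\dots,L$;
- the *high point* $2^{3L}$;
- the *upper ladder*, with rungs $2^{5L-d}$ for $d=1,\dots,L$.

Limits in different regions differ by a factor of at least $2^L$. All limits lie in $[1,2^{5L}]$, so $\kappa\le2^{10L}$. A draw from a ladder selects rung $d$ with probability
$$\pi_d=\frac{d^3-(d-1)^3}{L^3}\in\Big[\frac{d^2}{L^3},\frac{3d^2}{L^3}\Big].$$

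Buyers come in groups. The mass of a group is spread over limit vectors according to a product distribution. The limit for its *owner* is one of the two points. The limits for its *gatekeepers* are drawn from the lower ladder, and those for all other sellers from the upper ladder. With $K=\lceil L^{1/m}\rceil\le2L^{1/m}$, the groups are as follows.

| Group | Owner and point | Gatekeepers | Mass |
|---|---|---|---|
| $H_j$, for $1\le j\le m$ | $j$, high | $\{j+1,\dots,m\}$ | $K^{m-j}$ |
| $G_{j,k}$, for $0\le j\le k-2$, $k\le m$ | $k$, low | $\{j+1,\dots,m\}\setminus\{k\}$ | $K^{m-j}$ |
| $F_k$, for $1\le k\le m$ | $k$, low | $\{1,\dots,k-1\}$ | $1$ |
| Background | none | none | $1$ |

The groups $H_j$ and $G_{j,k}$ form *level $j$*, which has at most $m$ groups. Since $K^m\le2^mL\le L^2$, the total mass is at most $2m^2L^2\le L^3$.

### A.2. Bounds on Revenue

Fix prices $\mathbf p$ with trade. Let $\zeta_l$ be the probability that a draw from the lower ladder is at least $p_l$. Let $\nu_l$ be the same probability for the upper ladder. Trade implies $\nu_l>0$. Also $\zeta_l=\zeta_l\nu_l$, because $\zeta_l>0$ forces $\nu_l=1$. Put
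$$Q_k=\prod_{l\ne k}\nu_l,\qquad \mathrm{hi}_k=K^{m-k}\prod_{l>k}\zeta_l,\qquad \mathrm{lo}_k=\prod_{l<k}\zeta_l+\sum_{j=0}^{k-2}K^{m-j}\prod_{l>j,\ l\ne k}\zeta_l .$$

The *exposure* of a group to seller $k$ is its mass times $\prod_{l\ne k}\Pr[c_l\ge p_l]$. The factor for $l$ is always at most $\nu_l$. It is at most $\zeta_l\nu_l$ if $l$ is a gatekeeper or an owner at the low point. The groups that $k$ owns at the low and high points have total exposures $\mathrm{lo}_kQ_k$ and $\mathrm{hi}_kQ_k$, respectively.

An active buyer has $c_l\ge p_l$ for all $l$, so a group pays $k$ at most its exposure. If $c_k$ is drawn from a ladder, the group pays $k$ at most $6/L$ times its exposure. This is because $\pi_d\le3/L$, and the ratios $p_k/c$ over rungs $c\ge p_k$ sum to at most 2.

Let $D=\lfloor\sqrt L/4\rfloor$. Seller $k$ is *near the top* of a ladder if the number of its rungs that are at least $p_k$ lies in $\{1,\dots,D\}$.

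**Claim A.1.** *If $k$ is near the top of a ladder, she has a deviation earning at least $L$ times her current revenue from buyers with $c_k$ on that ladder. Otherwise, a draw $c$ from that ladder satisfies*
$$\Pr[c\ge2mp_k]\ge\Big(1-\frac1{2m}\Big)\Pr[c\ge p_k].$$

*Proof.* In the first case, divide $p_k$ by $2^{L/2}$. Match each active limit vector with $c_k$ on rung $d\le D$ to the vector of the same group with $c_k$ on rung $d+L/2$ and all other limits unchanged. All ratios of price to limit are preserved. The mass grows by the factor $\pi_{d+L/2}/\pi_d\ge L^2/(12D^2)\ge L$.

In the second case, let $u$ rungs be at least $p_k$, and let $a=\lceil\log_2(2m)\rceil$. The case $u=0$ is trivial. If $u>D$, the first $u-a$ rungs are at least $2mp_k$. The ratio of the two probabilities is then at least $(1-a/u)^3\ge1-3a/D$. This is at least $1-1/(2m)$, since $m\le\log_2L$ and $L$ is large. □

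### A.3. Proof of Theorem 3.7

Suppose that $\mathbf p$ is an $\alpha$-equilibrium with trade. Note that $\alpha<L/2$.

**Step 1: each seller earns mostly from one region.** A seller near the top of the upper ladder has positive revenue, all of it from that ladder. By Claim A.1, there is no such seller.

Let seller $k$ deviate to $2^{4L}/2$. Background buyers with $c_k=2^{4L}$ and $c_l\ge2mp_l$ for all $l\ne k$ are then active, and they pay her half their budgets. Their mass is at least $\pi_L(1-\frac1{2m})^{m-1}Q_k\ge Q_k/(2L)$. Hence
$$R_k(\mathbf p)\ge\frac{Q_k}{4L\alpha}\ge\frac{Q_k}{4L^2}>0 .$$

Buyers with $c_k\ge2^Lp_k$ pay her at most $2^{-L}L^3Q_k\le R_k(\mathbf p)/2$ in total. So at least half her revenue comes from buyers with $c_k\in[p_k,2^Lp_k)$. This interval meets exactly one region, and we say that $k$ *sits* there. In particular,
$$R_k\le2\,\mathrm{lo}_kQ_k\ \text{ if she sits at the low point},\qquad R_k\le2\,\mathrm{hi}_kQ_k\ \text{ if she sits at the high point}.\tag{5}$$

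**Step 2: both points are available as deviations.** A seller near the top of the lower ladder would sit on it. By Claim A.1 she could multiply her revenue by $L/2$, so there is no such seller.

The second part of Claim A.1 now holds for every seller and both ladders. Let $k$ charge half the low point or half the high point, and count the buyers of her own groups as in Step 1. This gives
$$\alpha R_k(\mathbf p)\ge\tfrac14\max\{\mathrm{lo}_k,\mathrm{hi}_k\}\,Q_k.\tag{6}$$

**Step 3: nobody sits on the lower ladder.** Seller $k$ is a gatekeeper only in levels $j<k$ and in the groups $F_l$ with $l>k$. A group of level $j<k$ in which she is a gatekeeper has exposure at most
$$K^{m-j}\,Q_k\prod_{l>j,\ l\ne k}\zeta_l .$$
For $j\le k-2$, this is $Q_k$ times the $j$-th summand of $\mathrm{lo}_k$. For $j=k-1$, it equals $K\,\mathrm{hi}_kQ_k$. Each $F_l$ with $l>k$ has exposure at most $Q_k$ times the first term of $\mathrm{lo}_k$.

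The total exposure of these groups is therefore at most $m(\mathrm{lo}_k+K\,\mathrm{hi}_k)Q_k$. If $k$ sat on the lower ladder, we would have
$$0<R_k(\mathbf p)\le2\cdot\frac6L\cdot2mK\max\{\mathrm{lo}_k,\mathrm{hi}_k\}\,Q_k .$$
With (6), this gives $\alpha\ge L/(96mK)\ge L^{1-1/m}/(192m)$, a contradiction.

Thus $\zeta_k=1$ if $k$ sits at the low point, and $\zeta_k=0$ otherwise.

**Step 4: every remaining profile is unstable.** Suppose that $\zeta_{k-1}=0$ and $\zeta_k=1$. Every term of $\mathrm{lo}_k$ contains $\zeta_{k-1}$, so (5) gives $R_k=0$, which is impossible. Hence $\zeta_1\ge\dots\ge\zeta_m$.

Suppose that all $\zeta_l$ equal 1. Then $\mathrm{lo}_1=1$ and $\mathrm{hi}_1=K^{m-1}$. By (5) and (6), $\alpha\ge K^{m-1}/8\ge L^{1-1/m}/8$, a contradiction.

So let $k$ be the first seller with $\zeta_k=0$. Then $\zeta_m=0$ and $\mathrm{lo}_k\ge1$. There are three cases.

*Case 1: $k<m$ and she sits at the high point.* Then $\mathrm{hi}_k=0$, so (5) gives $R_k=0$.

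*Case 2: $k=m$ and she sits at the high point.* Then $\mathrm{hi}_m=1$ and $\mathrm{lo}_m\ge K^m$. By (5) and (6), $\alpha\ge L/8$.

*Case 3: she sits on the upper ladder.* Her limit is drawn from that ladder only in the background, in the groups $F_l$ with $l<k$, and in levels $j\ge k$. Levels $j$ with $k\le j<m$ have no active buyers, since $\zeta_m=0$ and seller $m$ is a gatekeeper or a low owner in each of their groups. The remaining groups have total mass at most $m+1\le2m$. Hence $R_k\le24mQ_k/L$, and (6) gives $\alpha\ge L/(96m)$.

Each case is a contradiction. □

## B. Appendix for Section 4

**Claim B.1.** *Let a buyer's utility be a strictly increasing function of $\sum_{l\in E}f_l(x_l)$. Suppose each $f_l$ is concave, strictly increasing, and differentiable on $(0,1]$, with $f_l(0)=\lim_{t\downarrow0}f_l(t)$ possibly $-\infty$. Let $\mathbf x$ be an optimal bundle at $\mathbf p$, and let $\mathbf y$ be an affordable bundle supported on $E$.*

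*If $y_l>x_l$, then $p_l>0$, and there is $h$ with $p_h>0$, $y_h<x_h$, and*
$$f_l'(x_l)/p_l\le f_h'(x_h)/p_h .$$
*Moving money in $\mathbf y$ from $l$ to $h$, until $y_l=x_l$ or $y_h=x_h$, does not lower its utility. After finitely many such steps, $\mathbf y\le\mathbf x$. In particular, the buyer is normal.*

*Proof.* Since $x_l<1$, optimality forces $p_l>0$ and $\mathbf p\cdot\mathbf x=b\ge\mathbf p\cdot\mathbf y$. So some $h$ has $p_h>0$ and $x_h>y_h$. The displayed inequality holds because moving money in $\mathbf x$ from $h$ to $l$ cannot help.

By concavity, the step in $\mathbf y$ loses at most $f_l'(x_l)/p_l$ and gains at least $f_h'(x_h)/p_h$ per unit of money. Each step adds a coordinate on which $\mathbf y$ and $\mathbf x$ agree, so the process ends. For normality, start from a cheapest bundle of the required utility. □

*Proof of Lemma 4.1.* For a complementary buyer, let $s_{ij}=(b_i-C_i)^+$. Property (a) is the inequality in the proof of Claim 3.1, and (b) holds because $C_i$ is nondecreasing. Property (c) follows from normality as in Claim 3.2. Property (d) holds because her purchased bundle is acceptable.

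Now fix a substitutes buyer and $j\in E_i$. Drop the index $i$, and restrict bundles to her support. Write $\beta_l(t)=a_lt^{\rho-1}/p_l$, which is proportional to her marginal value per unit of money and is nonincreasing in $t$.

A *certificate* is a pair $(z,\mathbf y)$, with $z\ge0$, such that:

- $\mathbf y$ is acceptable and $y_j=1$;
- $z+\sum_{l\ne j}p_ly_l\le b$;
- every $l$ has $y_l=1$ or $za_l\le p_la_jy_l^{1-\rho}$, where $0^0=1$.

For positive $z$ and $p_l$, the last inequality reads $\beta_l(y_l)\le a_j/z$. Informally, a certificate shows that she would buy all of dataset $j$ at price $z$.

Let $s_j(\mathbf p)$ be the maximum of $(z-p_j)^+$ over certificates, or $0$ if there is none. The conditions are closed in $(\mathbf p,z,\mathbf y)$, and $(z,\mathbf y)$ ranges over a compact set. So the maximum is attained and $s_j$ is upper semicontinuous. Clearly $s_j\le b$, and the certificate $(b,\mathbf 1)$ shows that $s_j(\mathbf 0)=b$.

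*(a)* Let her buy $\mathbf x$ at $(z,\mathbf p_{-j})$, with $zx_j>0$. For $l\ne j$ with $x_l<1$, optimality gives $p_l>0$ and
$$\beta_l(x_l)\le\frac{a_jx_j^{\rho-1}}z\le\frac{a_j}{zx_j}.$$
Hence $(zx_j,(1,\mathbf x_{-j}))$ is a certificate, and $s_j(0,\mathbf p_{-j})\ge zx_j$.

*(b)* Certificates do not involve $p_j$, which settles $l=j$. For $l\ne j$, a certificate remains valid after setting $p_l=0$ and $y_l=1$.

*(c) and (d)* Both are trivial if $s_j(\mathbf p)=0$. Otherwise, take an optimal certificate $(z,\mathbf y)$, so that $z>p_j$. Then $\mathbf y$ is affordable and acceptable, so the buyer is active. Let $\mathbf x$ be her bundle.

Apply the steps of Claim B.1 to $\mathbf y$. Consider a step from $l$ to $h$, which lowers $y_l$ to some $y_l'\ge x_l$. Since $y_h<1$ before the step, we have $h\ne j$ and
$$\beta_l(y_l')\le\beta_l(x_l)\le\beta_h(x_h)\le\beta_h(y_h)\le a_j/z .$$
This excludes $l=j$, because $\beta_j\ge a_j/p_j>a_j/z$. It also shows that the third certificate condition holds at $l$ after the step. Raising $y_h$ preserves that condition at $h$, the cost is unchanged, and utility does not fall. So $(z,\mathbf y)$ remains a certificate, and we may assume $\mathbf y\le\mathbf x$.

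In particular $x_j=1$, which proves (d), and also (c) for $l=j$.

For $l\ne j$, if $z\ge\Delta y_l$, then $(z-\Delta y_l,\mathbf y)$ is a certificate at $(p_l+\Delta,\mathbf p_{-l})$. This gives (c), since $y_l\le x_l$. If $z<\Delta y_l$, the right side of (c) is negative. □
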